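# Minty Vector Variational Inequality and Proper Efficiency without Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Ginchev and Rocca derived proper efficiency from a convexified Minty inequality and proved the converse for cone-convex objectives. We remove the convexification for $\mathbb R^l$-valued objectives that are continuous on segments and quasiconvex with respect to a closed, convex, pointed cone with nonempty interior. A bound $M$ on the marginal trade-offs along rays then gives Benson proper efficiency with trade-off bound $(1+M)^{l-1}-1$. This constant is attained for the Pareto cone, and its order is optimal for every polyhedral cone. In the same class, the strong Minty inequality implies efficiency.

If all linear scalarizations by the polar cone are quasiconvex, the inequality without convexification characterizes Hurwicz proper efficiency, and the marginal and global trade-off constants coincide.

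## 1. Introduction

Let $K\subseteq\mathbb R^n$ be convex and let $f$ be a differentiable real function. The Minty variational principle says that every solution $x^*\in K$ of

$$MVI(f',K)\qquad\qquad \langle f'(y),y-x^*\rangle\ge0,\quad\forall y\in K,$$

minimizes $f$ over $K$. For quasiconvex $f$ the converse is also true (see [5]).

When $f$ takes values in $\mathbb R^l$, ordered by a cone $C$, one asks instead that the set

$$\Theta(x^*)=\{f'(y)(y-x^*)\mid y\in K\}$$

avoid $-\operatorname{int}C$ (weak inequality) or $-C\setminus\{0\}$ (strong inequality). The principle may now fail, and it has been restored in two ways.

The first is to restrict $f$. For the Pareto cone, Giannessi [14] treated convex objectives, Yang, Yang and Teo [20] pseudoconvex ones, and Ansari and Lee [1] nonsmooth pseudoconvex ones. For general cones, Crespi, Ginchev and Rocca studied ideal and weakly efficient points in [6, 7]. In [7] they obtained the weak principle under pseudoconvexity and showed that it does not extend to quasiconvex functions. The set-valued extensions assume convexity [10], pseudoconvexity together with pseudoconcavity [9], or semistrict quasiconvexity [8] of linear scalarizations.

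The second way, taken in [4], is to strengthen the inequality by convexifying $\Theta(x^*)$. The main result of that paper [4, Theorem 6] concerns the condition that the closed *convex* cone spanned by $\Theta(x^*)$ meets $-C$ only at the origin. For differentiable $f$ this condition implies Hurwicz proper efficiency, and for $C$-convex $f$ it is equivalent to it. However, it couples derivatives taken at different points, and it can hold only where a weighted sum of the objectives is minimized.

We study the inequality obtained by dropping the convex hull. It is a condition at one point $y$ at a time, namely a uniform bound $M$ on the marginal trade-offs. Differentiability is replaced by continuity on segments. We prove the following.

- For $C$-quasiconvex $f$, this inequality implies Benson proper efficiency, with trade-off bound $(1+M)^{l-1}-1$ (Theorem 2). For the same functions, the strong inequality implies efficiency (Theorem 1). Thus the obstruction found in [7] for the weak inequality does not affect the strong and proper ones.
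- The bound is attained for the Pareto cone, and the exponent $l-1$ is optimal for every polyhedral cone (Theorem 3). For the Pareto cone with $l\ge2$, quasiconvexity is the weakest possible assumption on the individual $C^1$ objectives, in the sense of Theorem 4.
- If $\lambda^\top f$ is quasiconvex for every $\lambda$ in the polar cone, the inequality is equivalent to its convexified form and to Hurwicz proper efficiency (Theorem 5). This extends the equivalence in [4] to a weaker inequality and to nonconvex, nonsmooth objectives.

The sufficiency half of [4, Theorem 6] needs no convexity of $f$. Theorem 2 exchanges convexification for quasiconvexity, and Theorem 4 shows that one cannot give up both. We know of no earlier Minty principle for proper efficiency of quasiconvex objectives without convexification.

Sec. 2 contains the notation and the result on efficiency. Proper efficiency and the optimality of our bound are treated in Sec. 3, and linear scalarization in Sec. 4.

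## 2. Vector Variational Inequalities and Efficiency

Throughout, $K\subseteq\mathbb R^n$ is convex, $x^*\in K$, and $C\subseteq\mathbb R^l$ is a closed, convex, pointed cone with nonempty interior. The function $f:K\to\mathbb R^l$ is always *hemicontinuous*, that is, continuous on each segment of $K$. Differentiability is understood on an open set containing $K$.

As in [4], we write $\operatorname{co}A=\{ta\mid t\ge0,\ a\in A\}$ for the cone spanned by $A$, $\operatorname{cone}A$ for its convex hull, and $C^*=\{\lambda\mid\langle\lambda,c\rangle\ge0,\ \forall c\in C\}$ for the polar cone. We fix $e\in\operatorname{int}C$ and put

$$B=\{\lambda\in C^*\mid\langle\lambda,e\rangle=1\}.$$

This compact convex set has dimension $l-1$ and is the convex hull of the set $E$ of its extreme points. Hence $E$ spans $\mathbb R^l$, and $v\in-C$ if and only if $\langle\xi,v\rangle\le0$ for all $\xi\in E$. For the Pareto cone $\mathbb R^l_+$ we take $e=(1,\dots,1)$, so that $E$ is the canonical basis.

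**Definition 1.** *Let $A=f(K)-f(x^*)$. The point $x^*$ is*

i) *weakly efficient if $A\cap(-\operatorname{int}C)=\emptyset$, and efficient if $A\cap(-C)=\{0\}$;*

ii) *Benson properly efficient if $\operatorname{cl}\operatorname{co}(A+C)\cap(-C)=\{0\}$;*

iii) *Hurwicz properly efficient if $\operatorname{cl}\operatorname{cone}A\cap(-C)=\{0\}$.*

**Definition 2.** *The function $f$ is $C$-quasiconvex if $\{x\in K\mid f(x)\in z-C\}$ is convex for every $z\in\mathbb R^l$. It is $*$-quasiconvex if $\lambda^\top f$ is quasiconvex for every $\lambda\in C^*$.*

See [17] and [16], respectively, for these notions. We use the following finite-dimensional case of a theorem of Benoist, Borwein and Popovici.

**Proposition 1.** [2] *The function $f$ is $C$-quasiconvex if and only if $\xi^\top f$ is quasiconvex for every $\xi\in E$.*

So $C$-convexity implies $*$-quasiconvexity, which implies $C$-quasiconvexity. For the Pareto cone, the last property means that each component is quasiconvex.

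For $y\in K$ we write $y_t=x^*+t(y-x^*)$, $t\in[0,1]$, and

$$\Delta(y,h)=f(y)-f(y_{1-h}),\qquad h\in(0,1].$$

**Definition 3.** *A map $w:K\to\mathbb R^l$ is a radial derivative of $f$ with respect to $x^*$ if each $w(y)$ is a positive multiple of a cluster point, as $h\downarrow0$, of*

$$\frac{\Delta(y,h)}{h+\|\Delta(y,h)\|}.\tag{1}$$

Radial derivatives exist because (1) is bounded, and $w(x^*)=0$. The normalization retains the directions of infinite Dini derivatives, an idea used for Minty inequalities in [6]. For differentiable $f$, the choice $w(y)=f'(y)(y-x^*)$ is admissible and is unique up to positive factors.

We fix an arbitrary radial derivative and put

$$\Theta(x^*)=w(K),\qquad\Theta_y(x^*)=w([x^*,y]).$$

The definition shows that, for every closed cone $D$,

$$f(y)-f(z)\in D\ \ \forall z\in[x^*,y]\quad\Longrightarrow\quad w(y)\in D.\tag{2}$$

**Definition 4.** *The point $x^*$ solves the strong Minty vector variational inequality if*

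$$MVVI^s(f,K)\qquad\qquad\Theta(x^*)\cap(-C)=\{0\}.$$

We need an elementary property of a quasiconvex function $\varphi$ on $[0,1]$:

$$r<s,\ \ \varphi(r)<\varphi(s)\quad\Longrightarrow\quad\varphi\text{ is nondecreasing on }[s,1].\tag{3}$$

Indeed, let $s\le a<b\le1$. From $\varphi(s)\le\max\{\varphi(r),\varphi(a)\}$ we get $\varphi(a)>\varphi(r)$. Then $\varphi(a)\le\max\{\varphi(r),\varphi(b)\}$ gives $\varphi(a)\le\varphi(b)$.

**Lemma 1.** *Let $\lambda^\top f$ be quasiconvex, $y\in K$ and $0<s<t\le1$. If $\langle\lambda,w(y_s)\rangle>0$, then $\langle\lambda,w(y_t)\rangle\ge0$.*

*Proof.* Put $\varphi(r)=\lambda^\top f(y_r)$. By assumption, $\langle\lambda,\Delta(y_s,h)\rangle>0$ for some $h$, so $\varphi(r)<\varphi(s)$ for some $r<s$. By (3), $\langle\lambda,\Delta(y_t,h)\rangle\ge0$ for all small $h$. It remains to pass to the limit in (1). ■

The next lemma is a mean value theorem in which no closure is taken. Results of this kind for differentiable functions go back to McLeod [18].

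**Lemma 2.** *If $f$ is $C$-quasiconvex, then $f(y)-f(z)\in\operatorname{cone}\Theta_y(x^*)$ for all $y\in K$ and $z\in[x^*,y]$.*

*Proof.* Put $\gamma(t)=f(y_t)$. For $\xi\in E$, the continuous quasiconvex function $\xi^\top\gamma$ is monotone on either side of a minimizer. Since $E$ spans $\mathbb R^l$, the function $\gamma$ has bounded variation.

Parametrize the rectifiable arc $t\mapsto(t,\gamma(t))$ by arc length as $(\theta(\sigma),\eta(\sigma))$, $\sigma\in[0,L]$. Here $\theta$ is an increasing homeomorphism onto $[0,1]$ and $\eta=\gamma\circ\theta$. The pair $(\theta,\eta)$ is Lipschitz, and its derivative exists and has norm one almost everywhere.

Let $\sigma\in(0,L)$ be such a point, and put $t=\theta(\sigma)$ and $\sigma_h=\theta^{-1}(t(1-h))$. As $h\downarrow0$ we have $\sigma_h\uparrow\sigma$ and

$$\frac{\Delta(y_t,h)}{\sigma-\sigma_h}\to\eta'(\sigma),\qquad\frac h{\sigma-\sigma_h}\to\frac{\theta'(\sigma)}t.$$

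So the quotient (1) at $y_t$ converges to $\eta'(\sigma)/\big(\theta'(\sigma)/t+\|\eta'(\sigma)\|\big)$, where the denominator is positive. Therefore $\eta'(\sigma)$ is a positive multiple of $w(y_t)$. It follows that $f(y)-f(z)$ is the integral of a function with values almost everywhere in $\operatorname{cone}\Theta_y(x^*)$.

It remains to check that if an integrable function $u$ takes values almost everywhere in a convex cone $D\ni0$, not necessarily closed, then $I=\int u$ belongs to $D$. We use induction on $\dim\operatorname{span}D$, the case of dimension zero being trivial. If $I\notin D$, separation in $\operatorname{span}D$ gives a nonzero $\mu\in\operatorname{span}D$ that is nonnegative on $D$ and satisfies $\langle\mu,I\rangle\le0$. Then $\langle\mu,u\rangle=0$ almost everywhere. The inductive hypothesis, applied to $D\cap\mu^\perp$, gives $I\in D$, a contradiction. ■

**Definition 5.** *A finite sequence $v_1,\dots,v_k$ in $\mathbb R^l$ is a chain if, for all $\xi\in E$ and $i<j$, the inequality $\langle\xi,v_i\rangle>0$ implies $\langle\xi,v_j\rangle\ge0$.*

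Deleting terms, or multiplying them by positive numbers, preserves this property. Moreover, for every chain,

$$v_1\notin-C\quad\Longrightarrow\quad v_1+\dots+v_k\notin-C,\tag{4}$$

since some $\xi\in E$ is positive on $v_1$ and hence nonnegative on the other terms.

Each nonzero $u\in\operatorname{cone}\Theta_y(x^*)$ can be written as

$$u=\sum_{i=1}^k\mu_iw(y_{t_i}),\qquad0<t_1<\dots<t_k\le1,\quad\mu_i>0,\quad w(y_{t_i})\ne0.\tag{5}$$

If $f$ is $C$-quasiconvex, the terms of (5) form a chain, by Proposition 1 and Lemma 1.

**Theorem 1.** *Let $f$ be $C$-quasiconvex. If $x^*$ solves $MVVI^s(f,K)$, then $x^*$ is efficient. The converse holds if $f$ is differentiable and $\xi^\top f$ is pseudoconvex on $K$ for every $\xi\in E$.*

*Proof.* Suppose that $u=f(y)-f(x^*)\ne0$. By Lemma 2, $u$ has the form (5). The first term lies outside $-C$, so $u\notin-C$ by (4).

For the converse, suppose that $f'(y)(y-x^*)\in-C\setminus\{0\}$. For every $\xi\in E$ we have $\xi^\top f'(y)(x^*-y)\ge0$, so pseudoconvexity gives $\xi^\top f(x^*)\ge\xi^\top f(y)$. Thus $f(y)-f(x^*)\in-C$.

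For some $\xi\in E$ we have $\xi^\top f'(y)(x^*-y)>0$, and then $\xi^\top f(z)>\xi^\top f(y)$ for some $z\in[x^*,y]$. Quasiconvexity gives $\xi^\top f(x^*)\ge\xi^\top f(z)$. Hence $f(y)\ne f(x^*)$, and $x^*$ is not efficient. ■

*Remark 1.* For the Pareto cone and differentiable pseudoconvex components, Theorem 1 gives the characterization of efficiency in [20]. There is no conflict with the negative result of [7]: the weak inequality allows nonzero derivatives on the boundary of $-C$, and (4) cannot be applied to these.

## 3. Proper Efficiency

We compare the inequality of [4] with its version without the convex hull.

**Definition 6.** *The point $x^*$ solves the convexified proper Minty inequality if*

$$CMVVI^P(f,K)\qquad\qquad\operatorname{cl}\operatorname{cone}\Theta(x^*)\cap(-C)=\{0\}.$$

*It solves the proper Minty inequality if*

$$MVVI^P(f,K)\qquad\qquad\operatorname{cl}\operatorname{co}\Theta(x^*)\cap(-C)=\{0\}.$$

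The first condition implies the second, and the second implies $MVVI^s(f,K)$. To measure trade-offs we use the scalarizing function of Gerth and Weidner [13]:

$$p(v)=\max_{\lambda\in B}\langle\lambda,v\rangle=\max_{\xi\in E}\langle\xi,v\rangle,\qquad q(v)=p(-v).$$

These are the largest loss and the largest gain in an increment $v$. Both functions are sublinear, $p+q\ge0$, and

$$p(v+se)=p(v)+s,\qquad q(v+se)=q(v)-s.\tag{6}$$

For $M\ge0$ and nonempty $A\subseteq\mathbb R^l$ put

$$G_M=\{v\mid q(v)\le Mp(v)\},\qquad\tau(A)=\inf\{M\ge0\mid A\subseteq G_M\}\in[0,+\infty].$$

The *marginal* and *global trade-off constants* at $x^*$ are

$$m(x^*)=\tau\big(\Theta(x^*)\big),\qquad g(x^*)=\tau\big(f(K)-f(x^*)\big).$$

For the Pareto cone, $g(x^*)$ is the best constant in Geoffrion's definition of proper efficiency [12]. The next lemma is a form of the known relation between bounded trade-offs and proper efficiency (compare [3, 15]).

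**Lemma 3.** i) *The sets $G_M$ are closed cones that increase with $M$. Moreover, $G_M+C\subseteq G_M$ and $p>0$ on $G_M\setminus\{0\}$. In particular, $G_M\cap(-C)=\{0\}$.*

ii) *The conditions $\tau(A)<+\infty$, $\ \operatorname{cl}\operatorname{co}(A+C)\cap(-C)=\{0\}$ and $\operatorname{cl}\operatorname{co}A\cap(-C)=\{0\}$ are equivalent. When they hold, $A\subseteq G_{\tau(A)}$.*

*Proof.* i) If $v\in G_M$, then $(1+M)p(v)\ge p(v)+q(v)\ge0$. If also $p(v)=0$, then $q(v)\le0$, so $v\in C\cap(-C)=\{0\}$. Adding an element of $C$ does not decrease $p$ and does not increase $q$. The assertions follow.

ii) If $\tau(A)<+\infty$, then $A\subseteq G_{\tau(A)}$ by passing to the limit in $M$, and i) gives the second condition. The second condition implies the third. Finally, if $\tau(A)=+\infty$, choose $a_k\in A$ with $q(a_k)>kp(a_k)$. Any cluster point $a$ of $a_k/\|a_k\|$ satisfies $p(a)\le0$, so it is a nonzero element of $\operatorname{cl}\operatorname{co}A\cap(-C)$. ■

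Thus $x^*$ solves $MVVI^P(f,K)$ exactly when $m(x^*)<+\infty$, and it is Benson properly efficient exactly when $g(x^*)<+\infty$.

The cones $G_M$ need not be convex, and a sum of their elements can lie in $-\operatorname{int}C$. For chains, however, there is an estimate that does not depend on the number of terms.

**Lemma 4.** *The sum of any chain of elements of $G_M$ belongs to $G_N$, where $N=(1+M)^{l-1}-1$.*

*Proof.* Let $u=v_1+\dots+v_k$ be such a sum. We may assume that $k\ge1$ and that no term is zero. We first show that

$$q(u)\le\big((1+M)^k-1\big)p(u).\tag{7}$$

Put $a_i=p(v_i)>0$ and choose $\xi_i\in E$ with $\langle\xi_i,v_i\rangle=a_i$. For $j>i$ we have $\langle\xi_i,v_j\rangle\ge0$, and for $j<i$ we have $\langle\xi_i,v_j\rangle\ge-q(v_j)\ge-Ma_j$. Hence

$$p(u)\ge\langle\xi_i,u\rangle\ge a_i-M\sum_{j<i}a_j.$$

With $T_i=p(u)+M\sum_{j\le i}a_j$, this reads $a_i\le T_{i-1}$. Therefore $T_i\le(1+M)T_{i-1}$, and so $T_k\le(1+M)^kp(u)$. Since

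$$q(u)\le\sum_jq(v_j)\le M\sum_ja_j=T_k-p(u),$$

we obtain (7). This proves the lemma for chains with at most $l-1$ terms.

In general, Carathéodory's theorem for cones expresses $u$ as a positive combination of a linearly independent subsequence of the $v_i$. After rescaling, we may therefore assume that the chain is linearly independent. Only the case $k=l$ remains.

Write $e=\sum_i\beta_iv_i$. Some $\beta_i$ is positive. Otherwise $-e$ would be the sum of a nonempty chain of elements of $G_M\setminus\{0\}$, contrary to (4). Put $s=1/\max_i\beta_i>0$ and

$$u'=u-se=\sum_{i=1}^l(1-s\beta_i)v_i.$$

The coefficients are nonnegative and at least one vanishes, so $u'\in G_N$ by the case already proved. Hence $u=u'+se\in G_N+C\subseteq G_N$. ■

We can now prove the main result. It shows that, for quasiconvex objectives, the convexified inequality on each ray follows from the pointwise one, uniformly over the rays.

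**Theorem 2.** *Let $f$ be $C$-quasiconvex. The following are equivalent:*

i) *$x^*$ solves $MVVI^P(f,K)$;*

ii) *for some $N\ge0$, $\ \operatorname{cl}\operatorname{cone}\Theta_y(x^*)\subseteq G_N$ for all $y\in K$;*

iii) *for some $N\ge0$, $\ f(y)-f(z)\in G_N$ for all $y\in K$ and $z\in[x^*,y]$.*

*When they hold, one can take $N=(1+m(x^*))^{l-1}-1$. In particular, $x^*$ is then Benson properly efficient over $K$, with*

$$g(x^*)\le\big(1+m(x^*)\big)^{l-1}-1,\tag{8}$$

*and Hurwicz properly efficient over every segment $[x^*,y]$, $y\in K$.*

*Proof.* Assume i). By Lemma 3, $M=m(x^*)$ is finite and $\Theta(x^*)\subseteq G_M$. By (5), every nonzero element of $\operatorname{cone}\Theta_y(x^*)$ is the sum of a chain in $G_M$. Lemma 4 and the closedness of $G_N$ give ii) with the stated $N$.

Lemma 2 shows that ii) implies iii) with the same $N$. If iii) holds, then $\Theta(x^*)\subseteq G_N$ by (2), and i) follows.

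Taking $z=x^*$ in iii) gives (8). Finally, Lemma 2 gives $f([x^*,y])-f(x^*)\subseteq\operatorname{cone}\Theta_y(x^*)$, so ii) yields Hurwicz proper efficiency over the segment. ■

*Remark 2.* Condition iii) does not involve $w$. So, for $C$-quasiconvex $f$, the validity of $MVVI^P(f,K)$ does not depend on the radial derivative chosen.

The theorem applies to points that the convexified inequality cannot detect.

*Example 1.* Let $C=\mathbb R^2_+$, $K=[-1,1]$, $x^*=0$ and $f(x)=(x,\,-x-x^2/4)$. Both components are monotone on $K$. Since $f_1'=1$ and $-3/2\le f_2'\le-1/2$, we have $m(0)\le2$, and Theorem 2 gives $g(0)\le2$. But $f(1)+f(-1)=(0,-1/2)$, so $0$ is not Hurwicz properly efficient over $K$. By [4, Theorem 6], it does not solve $CMVVI^P(f,K)$.

We next show that the growth in (8) cannot be avoided.

**Theorem 3.** *Let $l\ge2$.*

i) *Let $C=\mathbb R^l_+$ and $M>0$. There is a $C^\infty$ function on a compact interval, with quasiconvex components, such that $m(x^*)=M$ and $g(x^*)=(1+M)^{l-1}-1$. There are also $C^1$ functions with pseudoconvex components for which $m(x^*)=M$ and $g(x^*)$ is arbitrarily close to this value.*

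ii) *Let $C$ be polyhedral. There is $c>0$ such that, for all large $M$, some $C$-quasiconvex $C^\infty$ function on a compact interval has $m(x^*)\le M$ and $g(x^*)\ge cM^{l-1}$.*

*Proof.* Let $\beta\ge0$ be a $C^\infty$ function with support in $[0,1]$ and integral one. Given a chain $v_1,\dots,v_{l-1}$ and numbers $a_k>0$, put $K=[0,l-1]$, $x^*=0$ and

$$f(x)=\sum_{k=1}^{l-1}a_kv_k\int_0^x\beta(t-k+1)\,dt.$$

For $\xi\in E$, the derivative of $\xi^\top f$ is never negative after it has been positive. So $f$ is $C$-quasiconvex. Moreover,

$$m(0)=\tau(\{v_1,\dots,v_{l-1}\}),\qquad u:=f(l-1)-f(0)=\sum_ka_kv_k.$$

i) Take $a_k=(1+M)^{k-1}$ and

$$v_k=(0,\dots,0,1,-M,\dots,-M),$$

with $1$ in position $k$. These vectors form a chain, with $p(v_k)=1$ and $q(v_k)=M$. Since $M\sum_{k<i}a_k=(1+M)^{i-1}-1$, we get

$$u=\big(1,\dots,1,\,1-(1+M)^{l-1}\big).$$

Hence equality holds in (8).

For the second assertion, let $0<\delta<1$ and replace the zeros of $v_k$ by $\delta$, obtaining $v_k^\delta$. Let $f'$ be continuous and equal to $v_1^\delta,\dots,v_{l-1}^\delta$ on successive intervals of lengths $a_1,\dots,a_{l-1}$, separated by gaps of length $\delta$. In the $k$-th gap, first raise coordinate $k+1$ linearly from $-M$ to $1$, and then lower coordinate $k$ linearly from $1$ to $\delta$. Let $K=[0,T]$ be the union of these intervals and gaps.

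The largest coordinate of $f'$ is always $1$ and the smallest is always $-M$, so $m(0)=M$. Each $f_i'$ vanishes at most once, and then passes from negative to positive values, so $f_i$ is pseudoconvex. Finally, $f(T)-f(0)\to u$ as $\delta\downarrow0$, which proves the assertion.

ii) Now $B$ is a polytope. Choose faces $F_0\subset F_1\subset\dots\subset F_{l-1}=B$ with $\dim F_j=j$. Put $c_0=e$. Faces of a polytope are exposed, so for $k=1,\dots,l-1$ there is $c_k\in C\setminus\{0\}$ whose zero set in $B$ is $F_{k-1}$. Take

$$v_k=c_{k-1}-Rc_k,\qquad a_k=R^{k-1}.$$

For large $R$, the number $\langle\xi,v_k\rangle$ is negative at every vertex $\xi\notin F_{k-1}$. On $F_{k-1}$ it equals $\langle\xi,c_{k-1}\rangle\ge0$. Since the faces increase, the $v_k$ form a chain. Also,

$$p(v_k)\ge\rho_k:=\max_{\lambda\in F_{k-1}}\langle\lambda,c_{k-1}\rangle>0,\qquad q(v_k)\le Rp(c_k).$$

Thus $m(0)\le\alpha R$, where $\alpha=\max_kp(c_k)/\rho_k>0$ does not depend on $R$.

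The sum defining $u$ telescopes to $u=e-R^{l-1}c_{l-1}$. As $c_{l-1}$ vanishes on $F_{l-2}$, formula (6) gives $p(u)=1$ and $q(u)=R^{l-1}p(c_{l-1})-1$. The choice $R=M/\alpha$ completes the proof. ■

Quasiconvexity cannot be relaxed for even one objective, although all the others are convex.

**Theorem 4.** *Let $C=\mathbb R^l_+$ with $l\ge2$, and let $\varphi$ be a $C^1$ real function that is not quasiconvex on $K$. Then there are a segment $[a,b]\subseteq K$ and a convex $C^1$ function $h:\mathbb R^n\to\mathbb R$ such that, for $f=(\varphi,h,\dots,h)$, the point $a$ solves $MVVI^P(f,[a,b])$ but is not weakly efficient over $[a,b]$.*

*Proof.* There are a segment $[a_0,b]\subseteq K$, a point $z$ inside it and a number $r$ with

$$\max\{\varphi(a_0),\varphi(b)\}<r<\varphi(z).$$

Apply the mean value theorem between $z$ and the last point of $[a_0,z]$ at which $\varphi=r$. This gives a point $a$ such that $\psi(t)=\varphi(a+t(b-a))$ satisfies $\psi(1)<\psi(0)$ and $\psi'(0)>0$.

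Choose $\varepsilon\in(0,1)$ with $\psi'>0$ on $[0,\varepsilon]$, and choose $0<\kappa<\varepsilon^2/(1-\varepsilon)^2$. Put

$$\chi(t)=\begin{cases}(t-\varepsilon)^2,&t\le\varepsilon,\\ \kappa(t-\varepsilon)^2,&t\ge\varepsilon,\end{cases}\qquad h(x)=\chi\Big(\frac{\langle x-a,b-a\rangle}{\|b-a\|^2}\Big).$$

Then $h$ is convex and $C^1$, and $\chi(1)<\chi(0)$. Hence $f(b)-f(a)\in-\operatorname{int}C$.

On the other hand, the continuous vector $(\psi'(t),\chi'(t),\dots,\chi'(t))$ has a positive coordinate at every $t\in[0,1]$. Along this compact curve, $p$ has a positive minimum and $q$ is bounded. So the curve lies in some $G_M$, and $a$ solves $MVVI^P(f,[a,b])$. ■

*Remark 3.* Consider classes of real $C^1$ functions on $K$ that contain the convex ones. For the Pareto cone with $l\ge2$, the quasiconvex functions form the largest such class whose $l$-tuples satisfy the Minty principle on all segments of $K$. By Theorems 1, 2 and 4, this is true both for efficiency and for proper efficiency.

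## 4. Linear Scalarization and the Converse Implication

Proper efficiency does not imply $MVVI^P(f,K)$ for all $C$-quasiconvex functions, even when the components are pseudoconvex.

*Example 2.* Let $C=\mathbb R^2_+$, $K=[0,+\infty)$, $x^*=0$ and

$$f(x)=\big(x+\sin x+1-\exp(-x),\ -x\big).$$

We have $f_1'>0$ and $f_2'<0$, so both components are pseudoconvex. Since $2f_1+f_2\ge0$ on $K$, the origin is Hurwicz and Benson properly efficient. However, $f'((2k+1)\pi)\to(0,-1)$, so the origin does not solve $MVVI^P(f,K)$.

The phenomena in Examples 1 and 2 disappear under $*$-quasiconvexity. We need a known fact (compare [16, 19]), whose short proof we include.

**Lemma 5.** *If $f$ is $*$-quasiconvex, then $f(K)+C$ is convex.*

*Proof.* Let $a,b\in K$, and put $x_t=a+t(b-a)$ and $z_\alpha=(1-\alpha)f(a)+\alpha f(b)$. The point $f(x_t)$ lies in the closed convex set $[f(a),f(b)]-C$. Otherwise separation would give $\lambda\in C^*$ with $\lambda^\top f(x_t)>\max\{\lambda^\top f(a),\lambda^\top f(b)\}$. Hence

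$$I_t=\{\alpha\in[0,1]\mid f(x_t)\in z_\alpha-C\}$$

is a nonempty interval. The map $t\mapsto I_t$ has compact graph by hemicontinuity, and $0\in I_0$, $1\in I_1$.

Fix $\alpha\in[0,1]$. The sets $\{t\mid I_t\cap[0,\alpha]\ne\emptyset\}$ and $\{t\mid I_t\cap[\alpha,1]\ne\emptyset\}$ are nonempty, closed and cover $[0,1]$. They therefore have a common point $t$, at which $\alpha\in I_t$. Thus $z_\alpha\in f(K)+C$. ■

**Theorem 5.** *Let $f$ be $*$-quasiconvex. Then $m(x^*)=g(x^*)$, and the following are equivalent:*

i) *$x^*$ solves $MVVI^P(f,K)$;*

ii) *$x^*$ is Benson properly efficient;*

iii) *$x^*$ is Hurwicz properly efficient;*

iv) *$x^*$ solves $CMVVI^P(f,K)$.*

*Proof.* By definition, $v\in G_M$ if and only if

$$\max_{\lambda\in B}\langle\xi+M\lambda,v\rangle=\langle\xi,v\rangle+Mp(v)\ge0,\qquad\forall\xi\in B.\tag{9}$$

If $v\in G_{M'}\setminus\{0\}$ with $M'<M$, the inequalities (9) are strict, because $p(v)>0$. Note also that every $(\xi+M\lambda)^\top f$ is quasiconvex.

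Let $M>m(x^*)$, and let $u=f(y)-f(x^*)\ne0$. By Lemma 2, we can write $u$ as in (5). Given $\xi\in B$, choose $\lambda\in B$ with $\langle\xi+M\lambda,w(y_{t_1})\rangle>0$. By Lemma 1, the same functional is nonnegative on the remaining terms, so it is positive on $u$. Hence $u\in G_M$ by (9). This proves $g(x^*)\le m(x^*)$.

Now let $M>g(x^*)$, $y\in K$ and $z\in[x^*,y]$. We claim that $f(y)-f(z)\in G_M$. This is clear if $f(z)=f(x^*)$. Otherwise, for each $\xi\in B$ there is $\lambda\in B$ with $\langle\xi+M\lambda,f(z)-f(x^*)\rangle>0$. By (3), $\langle\xi+M\lambda,f(y)-f(z)\rangle\ge0$, and the claim follows from (9). By (2), $w(y)\in G_M$. This proves $m(x^*)\le g(x^*)$. In particular, i) and ii) are equivalent.

By Lemma 5, the cone $\operatorname{co}(f(K)+C-f(x^*))$ is convex, so it contains $\operatorname{cone}(f(K)-f(x^*))$. Thus ii) implies iii).

Assume iii). Strictly separating $\operatorname{cl}\operatorname{cone}(f(K)-f(x^*))$ from a compact base of $-C$, we find $\lambda\in\operatorname{int}C^*$ such that $x^*$ minimizes $\lambda^\top f$ over $K$. As in the scalar case [5], quasiconvexity then gives $\lambda^\top f(z)\le\lambda^\top f(y)$ for all $y\in K$ and $z\in[x^*,y]$. By (2), $\lambda$ is nonnegative on $\Theta(x^*)$, hence on $\operatorname{cl}\operatorname{cone}\Theta(x^*)$. Since $\lambda$ is negative on $-C\setminus\{0\}$, we obtain iv). Finally, iv) implies i) by definition. ■

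*Remark 4.* For differentiable $C$-convex $f$, the equivalence of iii) and iv) is that of [4, Theorem 6]; the scalarization approach to it is also due to [4]. For Stampacchia inequalities and proper efficiency, see [11]. Theorem 5 covers further objectives, such as $f=u/d$, where $u$ is continuous and $C$-convex and $d$ is a positive affine function on $K$. Indeed, for $\lambda\in C^*$, the level sets of $\lambda^\top f$ are the convex sets $\{\lambda^\top u-rd\le0\}$.
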